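# How unfair is random priority in matchings and matroids?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs, school seats and other scarce places are often allotted by drawing a random order of the applicants and admitting each one who can still be accommodated. This *random priority* mechanism treats applicants symmetrically and always returns a maximum matching. Yet its chances of admission differ from those of the maxmin-fair lottery.

In this paper we determine how large the difference can be. We assume that each individual only cares about being selected, and that the feasible sets form a loopless matroid of rank $r$; this covers matchings in arbitrary graphs without isolated vertices. Every individual receives between $(1+o(1))\sqrt{\pi/(2r)}$ and $1+\frac12+\dots+\frac1r$ times her maxmin-fair probability, and we find both extremes exactly for every $r$. Large losses are rare: at most a fraction $8.03\,\varepsilon^2$ of the individuals receive less than $\varepsilon$ times their fair probability, and the exponent 2 is optimal.

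Our main result is a phase transition at the harmonic mean. For every $p\in[-1,1]$, the $p$-mean of the selection probabilities is more than one third of the optimum, and for Nash welfare ($p=0$) it is more than two thirds. For $p<-1$ the worst-case ratio is $\Theta(r^{1/(1-p)-1/2})$, with constants independent of $p$. All our negative examples are bipartite matching instances.

## 1 Introduction

An institution that cannot serve all its applicants must decide whom to turn away, and a lottery is a widely accepted way to do so. With a single kind of place, the right lottery is obvious. When different applicants fit different places, many lotteries treat everyone symmetrically, and the choice among them affects each person's chances.

García-Soriano and Bonchi [1] advocate the *maxmin-fair* lottery (MF), which protects the worst-off applicants as far as the instance allows. For bipartite graphs it is the egalitarian solution of Bogomolnaia and Moulin [2]. Its simplest competitor is *random priority* (RP), which scans the applicants in uniformly random order and admits each one who can be matched together with those already admitted.

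**The cost of a random order.** The experiments in [1] compare the two lotteries through power means of the applicants' probabilities. On their data RP is usually within 1% of MF for the geometric mean, while the gap reaches about 22% for the mean of order $-5$. We ask what lies behind this pattern. Does RP carry a guarantee on every instance? If so, how much weight can be placed on the worst-off before the guarantee breaks? Two examples show what can go wrong.

**Example 1 (A crowded hub).** There are $r$ jobs, each with its own pair of applicants. One job, the hub, is also open to everyone else. Call the hub's own two applicants *captives*. MF gives everyone probability $1/2$. Under RP, a captive is rejected if both members of some other pair precede her. Such a pair typically appears within the first $O(\sqrt r)$ positions, so her probability is $O(1/\sqrt r)$.

**Example 2 (Where the threshold comes from).** Now let there be $d\ge2$ captives, each with fair probability $1/d$. They still receive $O(1/\sqrt r)$, which is a large loss if $d\ll\sqrt r$. They dominate the mean of order $p<0$ of the fair probabilities once $d^{1-p}\gg r$. Both conditions can hold together precisely when $p<-1$.

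We show that, up to a constant factor, no instance is worse than these.

**Overview of our contributions.** Our bounds hold for all loopless matroids, with binary satisfaction.

- We find the exact range of the ratio between an individual's RP and MF probabilities, for each rank. Its endpoints come from the birthday problem and the coupon collector problem (Theorem 1).
- We show that the factor lost by an individual has mean square below $8.03$ over the population. No higher moment is bounded (Theorem 2).
- We determine the worst-case ratio of the $p$-means within an absolute constant, for all $p\in[-\infty,1]$ (Theorem 3). It stays bounded away from zero if and only if $p\ge-1$. On instances where all fair probabilities are equal, the threshold moves to $p=-2$ (Corollary 1).
- We place the worst-case ratio for Nash welfare between $2/3$ and $0.83$ (Theorem 4).

## 2 Problem definition

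Let $M$ be a matroid on a set $\mathcal U$ of $n$ users, with rank function $\rho$, closure operator $\mathrm{cl}$, and rank $r\ge1$. Its independent sets are the sets of users who can be satisfied together. We assume throughout that $M$ is loopless, so each user can be satisfied alone. The matchable subsets of any set of vertices of a graph form a matroid (see [1]). In our examples the graph is bipartite, with users on one side and $r$ jobs on the other.

A distribution over independent sets has a *satisfaction vector* $z$, where $z_u$ is the probability that $u$ is selected. Write $z(S)=\sum_{u\in S}z_u$. We call $z\ge0$ *feasible* if $z(S)\le\rho(S)$ for all $S\subseteq\mathcal U$. Every satisfaction vector is feasible.

A distribution is *maxmin-fair* if any change that raises one user's probability lowers that of a user who had at most as much. We use the following known facts.

**Fact 1** ([1, 3]; for the last sentence see [2, 4]). *All maxmin-fair distributions have the same satisfaction vector $x$, and $x>0$. It is the only satisfaction vector such that*
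$$x(S)=\rho(S)\qquad\text{for every set of the form } S=\{u: x_u\le\lambda\}.$$
*It maximizes $\sum_u f(z_u)$ over satisfaction vectors $z$, for every increasing concave $f$.*

**Definition 1 (Random priority).** Order $\mathcal U$ uniformly at random, and select each user who is outside the closure of her predecessors. We denote the resulting satisfaction vector by $\varphi$.

Thus $\varphi$ is the Shapley value of $\rho$, and $\varphi(\mathcal U)=x(\mathcal U)=r$. Following [1], we measure welfare by the power means
$$N_p(z)=\Big(\frac1n\sum_u z_u^p\Big)^{1/p}.$$
The limiting cases are the Nash welfare $N_0(z)=\prod_u z_u^{1/n}$ and $N_{-\infty}(z)=\min_u z_u$. By Fact 1, $x$ maximizes $N_p$ for every $p\le1$.

**Problem 1.** Determine how far the ratios $\varphi_u/x_u$ can be from 1, and how small $N_p(\varphi)/N_p(x)$ can be.

| symbol | meaning |
|---|---|
| $x,\ \varphi$ | satisfaction vectors of MF and RP |
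| $M/K$ | contraction of $K$, with rank function $S\mapsto\rho(S\cup K)-\rho(K)$ |
| $R_t$ | users who have arrived by time $t$ |
| $q_u^K(t)$ | probability that $u\notin\mathrm{cl}(K\cup R_t)$ |
| $c$ | $1-1/e$ |
| $C$ | $(c+\frac12)/c^2=2.833\ldots$, so that $C^2<8.03$ |

*Table 1. Notation.*

## 3 Random priority and individual fairness

This section collects our tools and settles Problem 1 for a single user.

### 3.1 Basic properties of random priority

For lower bounds, users with smaller fair probabilities may be contracted.

**Lemma 1.** *Let $\lambda$ be a value taken by $x$, and let $K=\{v:x_v<\lambda\}$. The restriction of $x$ to $\mathcal U\setminus K$ is feasible for $M/K$, which is therefore loopless. For $u\notin K$, the RP probability of $u$ in $M/K$ is at most $\varphi_u$.*

*Proof.* By Fact 1, $x(K)=\rho(K)$. Hence $x(S)=x(S\cup K)-x(K)\le\rho(S\cup K)-\rho(K)$ for every $S$ disjoint from $K$. For the last claim, use the same order in both matroids. A user not spanned by $K$ and her predecessors is not spanned by her predecessors alone. ∎

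We generate the order by giving the users independent exponential arrival times of mean 1. For $a\in\mathbb R_{\ge0}^{\mathcal U}$, let $R(a)$ be the set of users $u$ who arrive by time $a_u$. Write $R_t=R(t\mathbf 1)$. For $K\subseteq\mathcal U$ define
$$F_K(a)=\mathbb E\,\rho(K\cup R(a)),\qquad q_u^K(t)=\Pr[u\notin\mathrm{cl}(K\cup R_t)].$$
We omit $K$ when it is empty. The function $q^K_u(t)$ is continuous in $t$, non-increasing in both $t$ and $K$, and at most $e^{-t}$.

**Lemma 2.** *We have*
$$\frac{\partial F_K}{\partial a_u}(a)=\Pr[u\notin\mathrm{cl}(K\cup R(a))],\qquad \varphi_u=\int_0^\infty q_u(t)\,dt. \tag{1}$$
*Moreover, if $b\notin\mathrm{cl}(K)$, then*
$$1-q_b^K(t)=\sum_{v\in\mathcal U}\int_0^t\big(q_v^K(s)-q_v^{K\cup\{b\}}(s)\big)\,ds. \tag{2}$$

*Proof.* Let $R'=R(a)\setminus\{u\}$. Then
$$F_K(a)=\mathbb E\,\rho(K\cup R')+(1-e^{-a_u})\Pr[u\notin\mathrm{cl}(K\cup R')].$$
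Its derivative in $a_u$ is $e^{-a_u}\Pr[u\notin\mathrm{cl}(K\cup R')]$, which equals $\Pr[u\notin\mathrm{cl}(K\cup R(a))]$. Conditioning on the arrival time of $u$ similarly gives
$$\varphi_u=\int_0^\infty e^{-t}\Pr[u\notin\mathrm{cl}(R_t\setminus\{u\})]\,dt=\int_0^\infty q_u(t)\,dt.$$
Finally, $q_b^K(t)=F_{K\cup\{b\}}(t\mathbf 1)-F_K(t\mathbf 1)$ and $q_b^K(0)=1$. Differentiating in $t$ by (1) and integrating gives (2). ∎

We also need a classical theorem of reliability theory. Appendix A contains its short proof.

**Lemma 3** (Birnbaum, Esary and Marshall [6]). *If $v\notin\mathrm{cl}(K)$ and $0<s\le1$, then $q_v^K(st)\ge q_v^K(t)^s$. Equivalently, the average hazard rate*
$$\eta_v^K(t)=-\frac1t\ln q_v^K(t)$$
*is non-decreasing in $t>0$.*

### 3.2 Hub graphs

For $d\ge m\ge2$, the graph $G(r,d,m)$ has a hub job and $r-1$ other jobs. The hub has a group of $d$ captives, adjacent only to it. Each other job has a group of $m$ users, adjacent to that job and to the hub.

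Giving each job to a uniformly random member of its group meets the condition of Fact 1. So $x_u=1/d$ for captives and $x_u=1/m$ for the others.

RP selects a captive $u$ exactly when her predecessors include no captive and at most one member of each other group. Generating the order from uniform times in $[0,1]$, we get
$$\varphi_u=\int_0^1(1-s)^{d-1}\big[(1-s)^m+ms(1-s)^{m-1}\big]^{r-1}ds. \tag{3}$$
For $m=2$ the bracket equals $1-s^2$, and $(1-s)^{d-1}\le1-s^2$. In that case
$$\varphi_u\le\int_0^\infty e^{-rs^2}ds=\frac12\sqrt{\frac\pi r}. \tag{4}$$

### 3.3 The largest loss and the largest gain

Let $H_r=\sum_{i=1}^r1/i$, and let
$$Q(r)=\sum_{k=0}^{r-1}\prod_{i=1}^k\Big(1-\frac ir\Big)=r\int_0^\infty e^{-rt}(1+t)^{r-1}dt$$
be Ramanujan's function. The two expressions agree by the binomial theorem, and $Q(r)\sim\sqrt{\pi r/2}$ [16].

**Theorem 1.** *In every loopless matroid of rank $r$, every user $u$ satisfies*
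$$\frac{Q(r)}r\le\frac{\varphi_u}{x_u}\le H_r.$$
*For each $r$, both bounds are best possible, even for bipartite graphs with $r$ jobs.*

*Proof.* Put $\lambda=x_u$.

*Lower bound.* By Lemma 1 we may work in $M/\{v:x_v<\lambda\}$. In this matroid a set of rank $k$ has at most $k/\lambda$ elements. In particular there are at most $r/\lambda$ users.

Run a Poisson process of rate $r/\lambda$. Label its ticks independently, choosing each user with probability $\lambda/r$ and leaving the tick blank otherwise. The first occurrences of the users are then independent exponential times of mean 1.

Call a tick a *collision* if its label is spanned by $u$ together with the earlier labels. Given the past, the $k$-th tick is a collision with probability at most $(k/\lambda)(\lambda/r)=k/r$. So the index of the first collision has expectation at least $Q(r)$, and its time has expectation at least $\lambda Q(r)/r$. Before that time, $u$ and the labels are distinct and form an independent set, so $u\notin\mathrm{cl}(R_t)$. The bound follows from (1).

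*Upper bound.* The set $S=\{v:x_v\le\lambda\}$ contains $u$, and $x(S)=\rho(S)$. Suppose that $R_t\cap S$ has rank $\rho(S)-i$, with $i\ge1$. The users of $S$ that it does not span have total $x$-value at least $i$, so there are at least $i/\lambda$ of them. One of them arrives after expected time at most $\lambda/i$. Thus $S$ is spanned after expected time at most $\lambda H_r$, and (1) applies again.

*Tightness.* For the lower bound take a captive in $G(r,d,d)$, and substitute $s=t/d$ in (3). By dominated convergence, $\varphi_u/x_u\to Q(r)/r$ as $d\to\infty$.

For the upper bound, give each of $r$ jobs $d$ users adjacent only to it, and add a user $u$ adjacent to all jobs. With probability $r/(rd+1)$ give $u$ a uniformly random job. Give every remaining job to a uniformly random one of its $d$ users. Everyone then has probability $r/(rd+1)$, so this lottery is maxmin-fair. RP selects $u$ exactly when some job has no user before her. As $d\to\infty$ we therefore have $dx_u\to1$ and
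$$d\varphi_u=\int_0^\infty e^{-t/d}\big(1-(1-e^{-t})^r\big)dt\longrightarrow H_r.\qquad∎$$

Since $x$ is constant in $G(r,d,d)$, the infimum of $N_{-\infty}(\varphi)/N_{-\infty}(x)$ in rank $r$ is exactly $Q(r)/r$.

## 4 A second-moment bound on individual losses

We now show that large losses are rare, whatever the rank.

**Theorem 2.** *In every loopless matroid, for every $p\ge-1$,*
$$\sum_u x_u^p\Big(\frac{x_u}{\varphi_u}\Big)^2\le C^2\sum_u x_u^p. \tag{5}$$
*In particular $\frac1n\sum_u(x_u/\varphi_u)^2<8.03$, and at most $8.03\,\varepsilon^2n$ users have $\varphi_u\le\varepsilon x_u$. For every $\beta>2$, the quantity $\frac1n\sum_u(x_u/\varphi_u)^\beta$ is unbounded over bipartite graphs.*

### 4.1 Overview of our techniques

In Example 1 the captives are harmed by coincidences among the other users, and the number of coincidences up to time $t$ grows like $t^2$. This explains the exponent 2. The difficulty is that users may be harmed at many different time scales. Adding up a separate estimate for each scale would make the constant depend on the instance. We avoid this in three steps.

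1. We repeatedly contract the user who is spanned soonest. This produces a basis $B$ and lower bounds $y_v\le\varphi_v$ (Section 4.2).
2. By (2), contracting a user who is spanned early raises the hazard rates of other users. By Lemma 3, these increases persist at all later times. They therefore telescope across scales (Section 4.3).
3. The resulting inequality has $y$ on both sides, and Cauchy–Schwarz turns it into a comparison with any feasible vector (Section 4.4).

### 4.2 A chain of contractions

For $v\notin\mathrm{cl}(K)$, let $\sigma_v^K>0$ be the first time $t$ at which $q_v^K(t)=1/e$. Start with $K_0=\emptyset$ and $t_0=0$. For $j=1,\dots,r$, let $b_j$ minimize $\sigma_v^{K_{j-1}}$ over $v\notin\mathrm{cl}(K_{j-1})$, and set
$$t_j=\max\big(t_{j-1},\ \sigma_{b_j}^{K_{j-1}}\big),\qquad K_j=K_{j-1}\cup\{b_j\}.$$
Then $B=K_r$ is a basis. We abbreviate $q_v^{K_j}$ and $\eta_v^{K_j}$ to $q_v^j$ and $\eta_v^j$.

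For each user $v$, let $j(v)$ be the first index $j$ with $v\in\mathrm{cl}(K_j)$. Note that $j(b_k)=k$. Define
$$\tau_v=t_{j(v)},\qquad y_v=c\,\tau_v.$$
Let $i(v)$ be the first index $i$ with $t_i=\tau_v$, so that $1\le i(v)\le j(v)$.

**Lemma 4.**

*(a) For every user $v$ and every $s\in(0,1]$, we have $q_v^{i(v)-1}(s\tau_v)\ge e^{-s}$. Consequently $\varphi_v\ge y_v$.*

*(b) For every feasible $z$ and every $\gamma>0$, we have $\sum_{v}z_vy_v^{-\gamma}\le\sum_{b\in B}y_b^{-\gamma}$.*

*Proof.* (a) Let $i=i(v)$. Since $t_i>t_{i-1}$, we have $t_i=\sigma_{b_i}^{K_{i-1}}$. Since $v\notin\mathrm{cl}(K_{i-1})$, the choice of $b_i$ gives $\tau_v=t_i\le\sigma_v^{K_{i-1}}$. Hence $q_v^{i-1}(\tau_v)\ge1/e$, and Lemma 3 gives the first claim. As $q_v\ge q_v^{i-1}$, equation (1) yields $\varphi_v\ge\tau_v\int_0^1e^{-s}ds=y_v$.

(b) Let $w_j=(ct_j)^{-\gamma}$ and $w_{r+1}=0$. This sequence is non-increasing, and $z(\mathrm{cl}(K_j))\le j$. Therefore
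$$\sum_vz_vy_v^{-\gamma}=\sum_{j=1}^r(w_j-w_{j+1})\,z(\mathrm{cl}(K_j))\le\sum_{j=1}^r(w_j-w_{j+1})\,j=\sum_{j=1}^rw_j.\qquad∎$$

### 4.3 Charging the contractions to the users

The next lemma is the main step.

**Lemma 5.** $\displaystyle\sum_{b\in B}\frac1{y_b^2}\le C\sum_{v\in\mathcal U}\frac1{y_v}.$

*Proof.* By construction $q_{b_j}^{j-1}(t_j)\le1/e$. Apply (2) with $K=K_{j-1}$, $b=b_j$ and $t=t_j$. Rescaling the integral and dividing by $t_j^2$ gives
$$\frac c{t_j^2}\le\sum_v\int_0^1\Delta_{v,j}(s)\,ds,\qquad\text{where}\quad\Delta_{v,j}(s)=\frac{q_v^{j-1}(st_j)-q_v^j(st_j)}{t_j}. \tag{6}$$

Fix $v$ and $s\in(0,1]$. Write $i=i(v)$ and $\Lambda=-\ln q_v^{i-1}(s\tau_v)$. Lemma 4(a) says that $0\le\Lambda\le s$. We sum $\Delta_{v,j}(s)$ over three ranges of $j$.

*Steps $j<i$.* Here $v\notin\mathrm{cl}(K_j)$, so $0\le\eta_v^{j-1}\le\eta_v^j<\infty$. We use $e^{-\mu}-e^{-\nu}\le\nu-\mu$ for $0\le\mu\le\nu$, and then Lemma 3 with $t_j\le t_{j+1}$:
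$$\Delta_{v,j}(s)\le s\big(\eta_v^j(st_j)-\eta_v^{j-1}(st_j)\big)\le s\big(\eta_v^j(st_{j+1})-\eta_v^{j-1}(st_j)\big).$$
The last expression telescopes in $j$. These steps contribute at most $s\,\eta_v^{i-1}(st_i)=\Lambda/\tau_v$.

*Steps $i\le j\le j(v)$.* Here $t_j=\tau_v$ throughout, and $q_v^{j(v)}=0$. The sum telescopes to $q_v^{i-1}(s\tau_v)/\tau_v=e^{-\Lambda}/\tau_v$.

*Steps $j>j(v)$.* Both probabilities in $\Delta_{v,j}(s)$ vanish.

The function $\Lambda+e^{-\Lambda}$ increases on $[0,\infty)$, so
$$\sum_{j=1}^r\Delta_{v,j}(s)\le\frac{s+e^{-s}}{\tau_v}.$$
The numerator has integral $\frac12+c$ over $[0,1]$. Summing (6) over $j$ now gives
$$c\sum_jt_j^{-2}\le\Big(c+\frac12\Big)\sum_v\tau_v^{-1}.$$
Substituting $y_{b_j}=ct_j$ and $y_v=c\tau_v$ finishes the proof. ∎

### 4.4 Comparison with the fair probabilities

**Lemma 6.** *For every feasible $z>0$,*
$$\sum_u\frac{z_u}{\varphi_u^2}\ \le\ \sum_{b\in B}\frac1{y_b^2}\ \le\ C^2\sum_u\frac1{z_u}.$$

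*Proof.* The first inequality follows from Lemma 4. Call the middle sum $A$. By Lemma 5, Cauchy–Schwarz and Lemma 4(b),
$$A\le C\sum_u\frac1{y_u}\le C\Big(\sum_u\frac{z_u}{y_u^2}\Big)^{1/2}\Big(\sum_u\frac1{z_u}\Big)^{1/2}\le CA^{1/2}\Big(\sum_u\frac1{z_u}\Big)^{1/2}.$$
Divide by $A^{1/2}$ and square. ∎

*Proof of Theorem 2.* Let $\lambda_1<\dots<\lambda_k$ be the values of $x$. Apply Lemma 6 to $M/\{v:x_v<\lambda_i\}$, taking for $z$ the restriction of $x$. By Lemma 1,
$$\sum_{u:\,x_u\ge\lambda_i}\frac{x_u}{\varphi_u^2}\le C^2\sum_{u:\,x_u\ge\lambda_i}\frac1{x_u}\qquad(i=1,\dots,k).$$
Multiply the first of these inequalities by $\lambda_1^{p+1}$, and the $i$-th by $\lambda_i^{p+1}-\lambda_{i-1}^{p+1}$ for $i>1$. The multipliers are non-negative because $p\ge-1$. In the sum, user $u$ receives total weight $x_u^{p+1}$, which proves (5).

The next two claims follow from the case $p=0$ and Markov's inequality.

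Finally, the captives of $G(r,2,2)$ are a fraction $1/r$ of its users, and (4) gives $x_u/\varphi_u\ge\sqrt{r/\pi}$ for them. The moment of order $\beta$ is thus at least $r^{-1}(r/\pi)^{\beta/2}$, which is unbounded for $\beta>2$. ∎

## 5 A phase transition for welfare

We can now prove our main result. Define
$$\alpha(p)=\begin{cases}0&\text{if }-1\le p\le1,\\[2pt] \dfrac12-\dfrac1{1-p}&\text{if }-\infty\le p<-1.\end{cases}$$

**Theorem 3.** *Let $p\in[-\infty,1]$ and $r\ge1$. Every loopless matroid of rank $r$ satisfies*
$$\frac{N_p(\varphi)}{N_p(x)}\ge\frac1C\,r^{-\alpha(p)}>\frac13\,r^{-\alpha(p)}.$$
*Conversely, the ratio is at most $6\,r^{-\alpha(p)}$ for some bipartite graph with $r$ jobs.*

*Proof. The case $p\ge-1$.* The ratio $N_p(\varphi)/N_p(x)$ is the power mean of order $p$ of the numbers $\varphi_u/x_u$, with weights proportional to $x_u^p$. It is at least their power mean of order $-2$ with the same weights, which is at least $1/C$ by (5). The converse is trivial, since the ratio never exceeds 1.

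*Lower bound for $p<-1$.* Let $p=-\beta$ be finite. Put $W=\sum_ux_u^{-\beta}$ and $A=\sum_{b\in B}y_b^{-2}$. Since $\beta+1\ge2$, Lemma 4 gives
$$\sum_ux_u\varphi_u^{-(\beta+1)}\le\sum_{b\in B}y_b^{-(\beta+1)}\le A^{(\beta+1)/2}.$$
By Hölder's inequality,
$$\sum_u\varphi_u^{-\beta}=\sum_u\big(x_u\varphi_u^{-(\beta+1)}\big)^{\frac\beta{\beta+1}}\big(x_u^{-\beta}\big)^{\frac1{\beta+1}}\le A^{\beta/2}\,W^{\frac1{\beta+1}}.$$
By Lemma 6, Hölder's inequality again, and $x(\mathcal U)=r$,
$$A\le C^2\sum_u\frac1{x_u}=C^2\sum_u\big(x_u^{-\beta}\big)^{\frac2{\beta+1}}\,x_u^{\frac{\beta-1}{\beta+1}}\le C^2\,W^{\frac2{\beta+1}}\,r^{2\alpha(p)}.$$
Together these give $\sum_u\varphi_u^{-\beta}\le(Cr^{\alpha(p)})^\beta\,W$, which is the claim. Letting $p\to-\infty$ covers the remaining value.

*Upper bound for $p<-1$.* Take $G(r,d,2)$ with $d=\lceil2r^{1/(\beta+1)}\rceil\le3r^{1/(\beta+1)}$. Then
$$W=d^{\beta+1}+(r-1)2^{\beta+1}\le2d^{\beta+1}.$$
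If $u$ is a captive, then $\sum_v\varphi_v^{-\beta}\ge d\varphi_u^{-\beta}$. By (4),
$$\frac{N_p(\varphi)}{N_p(x)}\le2^{1/\beta}\,d\,\varphi_u\le3\sqrt\pi\;r^{-\alpha(p)}<6\,r^{-\alpha(p)}.$$
For $p=-\infty$, apply (4) to $G(r,2,2)$. ∎

The critical value $p=-1$ has a direct meaning. If a lottery with satisfaction vector $z$ is repeated independently, user $u$ waits $1/z_u$ rounds in expectation to be selected. So the average waiting time under RP is less than $2.84$ times that of the best lottery. For no $\beta>1$ does a constant bound hold for the average $\beta$-th power of the expected waiting times.

The examples for finite $p<-1$ use two different fair probabilities. When there is only one, the threshold changes. In the terminology of [1], these are the instances whose fair decomposition has a single block.

**Corollary 1.** *Consider loopless matroids of rank $r$ in which $x$ is constant. Then $N_p(\varphi)/N_p(x)\ge1/C$ for $-2\le p\le1$. For $p<-2$, the infimum of the ratio lies between $C^{-1}r^{1/|p|-1/2}$ and $\sqrt\pi\,r^{1/|p|-1/2}$.*

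*Proof.* The ratio is now the unweighted $p$-mean of the numbers $\varphi_u/x_u$, so the first claim follows from (5). Let $\beta=-p>2$, and let $\lambda=r/n$ be the common value of $x$. Lemma 6 gives $A=\sum_{b\in B}y_b^{-2}\le C^2r/\lambda^2$. By Lemma 4,
$$\frac1n\sum_u\Big(\frac\lambda{\varphi_u}\Big)^\beta=\frac{\lambda^\beta}r\sum_ux_u\varphi_u^{-\beta}\le\frac{\lambda^\beta}rA^{\beta/2}\le C^\beta r^{\beta/2-1}.$$
In $G(r,2,2)$ the left side is at least $r^{-1}(r/\pi)^{\beta/2}$, as we saw in the proof of Theorem 2. ∎

## 6 A better constant for Nash welfare

For $p=0$, a separate argument nearly doubles the constant of Theorem 3.

**Theorem 4.** *Every loopless matroid satisfies $N_0(\varphi)>\frac23N_0(x)$. There are bipartite graphs with $N_0(\varphi)<0.83\,N_0(x)$.*

The graphs are constructed in Appendix B. The lower bound uses a non-uniform version of the Poisson clock argument of Călinescu et al. [8].

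**Lemma 7.** *For every $a\ge0$, we have $F(a)\ge\sum_ux_u(1-e^{-a_u/x_u})$.*

*Proof.* For $s\ge0$ let $a(s)=\max(a-sx,0)$ coordinatewise. Put $f(s)=F(a(s))$ and $T_s=\{u:a_u>sx_u\}$. By (1) and the feasibility of $x$, for all but finitely many $s$,
$$-f'(s)=\mathbb E\,x\big(T_s\setminus\mathrm{cl}(R(a(s)))\big)\ge x(T_s)-f(s).$$
Therefore
$$f(0)=\int_0^\infty e^{-s}\big(f(s)-f'(s)\big)ds\ge\int_0^\infty e^{-s}x(T_s)\,ds=\sum_ux_u(1-e^{-a_u/x_u}).\qquad∎$$

*Proof of the lower bound in Theorem 4.* Let $g_u(t)=\int_0^tq_u(s)\,ds$, so that $F(t\mathbf 1)=\sum_ug_u(t)$. By (1), the partial derivatives of $F$ are non-increasing in every coordinate. Hence $F(a)\le F(t\mathbf 1)+\sum_u(a_u-t)q_u(t)$ whenever $a\ge t\mathbf 1$. With Lemma 7 this gives
$$\sum_u\Big[g_u(t)+(a_u-t)q_u(t)-x_u(1-e^{-a_u/x_u})\Big]\ge0. \tag{7}$$

Put $\theta_u=\frac34\varphi_u$ and $\xi_u=\theta_u/x_u$. Choose $a_u=\max(t,t^2/\theta_u)$, and integrate (7) against $dt/t^2$ over $(\varepsilon,\infty)$, where $0<\varepsilon<\min_u\theta_u$.

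We bound the contribution of one user, dropping the subscript. Integration by parts and $q\le1$ show that the first two terms contribute
$$\frac{g(\varepsilon)}\varepsilon+\int_\varepsilon^\infty q(t)\max\Big(\frac1t,\frac1\theta\Big)dt\ \le\ 1+\frac\varphi\theta+\int_\varepsilon^\theta\Big(\frac1t-\frac1\theta\Big)dt\ =\ \frac43+\frac\varepsilon\theta+\int_\varepsilon^\theta\frac{dt}t.$$
Include the third term, substitute $t=\theta s$, and let $\varepsilon\to0$. The bound on this user's contribution becomes
$$\frac43+\int_0^1\frac{\xi s-1+e^{-\xi s}}{\xi s^2}\,ds-\int_1^\infty\frac{1-e^{-\xi s^2}}{\xi s^2}\,ds.$$
Integrating both integrals by parts shows that this equals $\frac13+\Psi(\xi)$, where
$$\Psi(\xi)=\int_0^\xi\frac{1-e^{-s}}s\,ds-2\int_1^\infty e^{-\xi s^2}ds.$$
We conclude that $\frac1n\sum_u\Psi(\xi_u)\ge-\frac13$.

One more integration by parts gives
$$\xi\Psi'(\xi)=1-e^{-\xi}+2\xi\int_1^\infty s^2e^{-\xi s^2}ds=1+\int_1^\infty e^{-\xi s^2}ds.$$
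This is positive and decreasing, so $\Psi$ is increasing and concave as a function of $\ln\xi$. By Jensen's inequality, the geometric mean $\bar\xi$ of the $\xi_u$ satisfies $\Psi(\bar\xi)\ge-\frac13$. On the other hand,
$$\Psi(\tfrac12)=0.4438\ldots-0.7953\ldots<-\tfrac13.$$
Hence $\frac34N_0(\varphi)/N_0(x)=\bar\xi>\frac12$. ∎

## 7 Related work

We know of no earlier worst-case comparison of random priority with the maxmin-fair lottery on matroids, either per individual or through power means.

The closest work is that of García-Soriano and Bonchi [1], whose comparison is experimental. The egalitarian lottery for matchings is due to Bogomolnaia and Moulin [2]. Roth et al. [5] study both priority and egalitarian mechanisms for kidney exchange. The vector $x$ is Fujishige's lexicographically optimal base [3] and an instance of the Dutta–Ray solution [4]. Castera et al. [13] discuss both the Shapley value and the leximin point for groups in a matching market; their price-of-fairness bounds concern the size of the matching. Aziz et al. [14] study both rules for arbitrary public outcomes, where RP need not be Pareto-efficient.

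Random priority has been analyzed extensively under cardinal utilities. Filos-Ratsikas et al. [12] show that its ratio for normalized utilitarian welfare is $\Theta(n^{-1/2})$. Aziz et al. [11] show that its egalitarian ratio is $\Theta(1/n)$; by Theorem 1, binary utilities improve this to order $r^{-1/2}$. Abebe et al. [17] compare each agent's utility with the Nash bargaining solution, and find that ordinal mechanisms lose a factor linear in $n$. Adamczyk et al. [15] treat binary utilities, but bound the matching size for the variant in which each user takes a job irrevocably.

Several of our tools come from other areas. The hub graphs adapt the "hat" example from the matroid secretary problem [10]. The upper bound in Theorem 1 is a coupon collector argument of the kind used in Karger's work on matroid sampling [9]. Feldman et al. [7] build contention resolution schemes by repeatedly contracting elements that are likely to be spanned. Section 4.2 borrows this idea and lets the sampling rate grow along the chain. Lemma 3 is from [6], and Lemma 7 follows [8]. To our knowledge, the telescoping across scales in Lemma 5 is new.

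## 8 Conclusions

For binary satisfaction on a loopless matroid, a random order is within a constant factor of the optimal lottery for every power mean from the arithmetic to the harmonic. For every lower power mean it can lose a polynomial factor. A designer who weighs the worst-off that heavily therefore has a worst-case reason to compute the maxmin-fair lottery. The bounds also apply outside matching. In the graphic matroid of a connected graph, for instance, $\varphi_e$ is the probability that edge $e$ lies in the minimum spanning tree under independent uniform weights.

We have not determined the best constant in (5), or the exact worst-case Nash ratio, which lies in $[2/3,\,0.83]$. It would also be interesting to know how the threshold $p=-1$ moves when every job has several seats.

## A Proofs for Section 3: random priority and individual fairness

**Proof of Lemma 3.** The sets $R$ with $v\notin\mathrm{cl}(K\cup R)$ form a family closed under taking subsets. For any such family $\mathcal D$, let $h(t)=\Pr[R_t\in\mathcal D]$. We prove $h(st)\ge h(t)^s$ by induction on the number of users. With no users, $h$ is identically 0 or 1.

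Otherwise fix a user and let $w=e^{-t}$. Let $h_1\ge h_0$ be the probabilities of $R_t\in\mathcal D$ given that she is absent and present, respectively. Then $h(t)=h_0+w(h_1-h_0)$. The induction hypothesis gives
$$h(st)\ge w^sh_1^s+(1-w^s)h_0^s=h_0^s+\big[(wh_1)^s-(wh_0)^s\big].$$
The bracket is the increment of the concave function $z\mapsto z^s$ over an interval of length $w(h_1-h_0)$ starting at $wh_0$. It is at least the increment over the interval of the same length starting at $h_0$, which is $h(t)^s-h_0^s$. ∎

## B Proofs for Section 6: a better constant for Nash welfare

**Proof of the upper bound in Theorem 4.** Fix positive integers $h,d,m$. For $i=1,\dots,h$, level $i$ has $r_i=4^im$ jobs. Each has a group of $d_i=4^{h-i}d$ users. A user is adjacent to her own job and, if $i>1$, to all jobs of level $i-1$. All levels have the same number of users.

The users of levels at most $i$ are adjacent only to jobs of those levels. By Fact 1, it is therefore maxmin-fair to give each job to a uniformly random member of its group. So $x_u=1/d_i$ on level $i$.

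For each output of RP, fix a matching that covers it. This matching uses every job. Let $\ell_i$ be the expected number of level-$i$ jobs given to users of level $i+1$, with $\ell_0=\ell_h=0$. The users of level $i$ have total probability $r_i-\ell_i+\ell_{i-1}$. By the inequality of arithmetic and geometric means,
$$\frac{N_0(\varphi)}{N_0(x)}\le\frac1h\sum_{i=1}^h\frac{r_i-\ell_i+\ell_{i-1}}{r_i}=1-\frac3{4h}\sum_{i=1}^{h-1}\frac{\ell_i}{r_i}. \tag{8}$$

Fix $i<h$ and consider the time $t=1.44/d_i$. Call a job *empty* if nobody in its group has arrived. Let $Y_k$ be the number of empty jobs of level $k$. Let $Z_k$ count the arrived users of level $k$ who were not first in their group. Put $\kappa=4(e^{-0.36}-0.64)=0.2307\ldots$

For $i\le k<h$ we have $d_kt\le1.44$ and $d_{k+1}t\le0.36$. Since $1-e^{-t}\le t$ and $z-1+e^{-z}$ increases for $z\ge0$,
$$\mathbb E Y_k=r_ke^{-d_kt}>0.236\,r_k,\qquad \mathbb E Z_{k+1}=4r_k\big[d_{k+1}(1-e^{-t})-1+e^{-d_{k+1}t}\big]\le\kappa r_k.$$
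Moreover, $\mathbb E Z_{i+1}/r_i$ does not depend on $m$ and tends to $\kappa$ as $d\to\infty$.

Let $m\to\infty$ with $h$ and $d$ fixed. The groups are independent, so the law of large numbers applies. With probability tending to 1, we have $Z_{k+1}\le Y_k$ for all $i\le k<h$, and $Z_{i+1}/r_i$ is within $o(1)$ of its mean.

On this event, all arrived users of levels above $i$ can be matched together. The first of each group takes her own job, and the others take empty jobs one level down. No arrived user of level at most $i$ is adjacent to any of the jobs so used. Hence RP has selected every arrived user of a level above $i$.

Only one member of a group can take the group's own job. So the final matching gives at least $Z_{i+1}$ jobs of level $i$ to users of level $i+1$, and
$$\liminf_{m\to\infty}\frac{\ell_i}{r_i}\ge\frac{\mathbb E Z_{i+1}}{r_i}.$$
Choosing $h$, then $d$, then $m$ large makes the right side of (8) smaller than any given number exceeding $1-\frac34\kappa=0.8269\ldots$ ∎
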